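# One forgotten bit: the limits of divide and conquer in multi-agent influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koller and Milch solve a multi-agent influence diagram (MAID) with perfect recall by treating the strongly connected components of its relevance graph one at a time. We ask how far the method extends when agents forget. We prove that their algorithm is correct with no recall assumption whenever its subgames have equilibria in behavior strategies. This is always so if each component has at most two decisions. We then show that the bound of two is sharp in a strong sense. The exact mixed equilibria of *any* MAID can be reproduced by a polynomially larger MAID whose only nontrivial component consists of three binary decisions. For such MAIDs, deciding the sign of an exact equilibrium payoff unconditionally requires exponential time, even with bounded tables and bounded treewidth. When chance variables may have large domains, finding an approximate mixed equilibrium with a constant error is NP-hard already with five binary decisions.

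*JEL classification:* C72; C63

## 1. Introduction

A graphical model is useful when its graph tells us which parts of a problem can be handled separately. For games, Koller and Milch (2003) supply such a graph, the *relevance graph* of a MAID. Their divide-and-conquer algorithm solves one small game for each strongly connected component, and they prove that it returns a Nash equilibrium if every agent has perfect recall. Their proof uses only a weaker condition, now called *sufficient recall*: no cycle of the relevance graph lies within one agent's decisions.

This condition excludes many models of teams and of agents with limited memory. Such games may have no equilibrium in behavior strategies. They always have one in mixed strategies, where an agent can correlate her decisions (Fox et al., 2023). It is natural to hope that forgetting has only a local cost, so that a small forgetful component just calls for a different solver on that component.

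In this paper, we find the component size at which this hope fails. On the positive side, the recall assumption can be deleted from the correctness theorem: if every subgame has a behavior equilibrium, the output is an equilibrium. In particular, the algorithm solves every MAID whose components have at most two decisions. For components of any size, mixed equilibria decompose when all agents' utility nodes have the same parent sets.

Our main result is that, in general, a single component of size three destroys the decomposition. The component is a fixed game in which one agent chooses a bit, forgets it, and must choose it again. Every other decision is a component by itself. We show that MAIDs of this form simulate the exact mixed equilibria of all MAIDs. The forgotten bit serves as an encryption key, and with it we build incentives that force other agents to produce as many further keys as we need.

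The simulation yields a lower bound of $2^{\Omega(N)}$ on the time needed to decide the sign of an exact equilibrium payoff, for diagrams with $N$ variables, bounded tables and bounded treewidth. The bound rests on no complexity assumption. If the two forgetful decisions are replaced by independent coins, backward induction solves the same diagrams in polynomial time.

Section 2 reviews the framework, and Section 3 proves the positive results. Section 4 introduces the forgotten bit and proves hardness of approximation. Section 5 gives the simulation, and Section 6 derives the exponential lower bounds. We discuss related work in Section 7 and open questions in Section 8.

## 2. MAIDs and strategic relevance

### 2.1. Representation

A MAID is a directed acyclic graph of chance, decision and utility variables with finite domains. Each decision and utility variable belongs to an agent. We write $Pa(X)$ for the parents of $X$, and $Fa(X)=Pa(X)\cup\{X\}$ for its *family*. The set $An(\cdot)$ consists of the given nodes and their ancestors.

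A chance variable has a conditional probability distribution (CPD). A utility variable has no children and is a function of its parents. Agent $a$ maximizes $\mathrm{EU}_a$, the expected sum of her utility variables. A *context* for a decision is an instantiation of its parents, and a *decision rule* assigns a distribution over actions to each context. The size of a MAID counts the entries of all its tables, including those of its decision rules.

A *behavior strategy* gives a rule for each of an agent's decisions. It is *pure* if these rules are deterministic. A *mixed strategy* is a distribution over pure strategies, and different agents draw independently. We identify a behavior strategy with the mixed strategy that draws the action for each decision and context independently. This preserves expected utilities, so a Nash equilibrium in behavior strategies is also a mixed equilibrium. In an *$\varepsilon$-equilibrium*, no agent can gain more than $\varepsilon$ by deviating.

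We write $\oplus$ for addition modulo 2, and $[\,\cdot\,]$ for the indicator of a condition.

### 2.2. The relevance graph

Let $\mathcal U_D$ be the utility nodes that descend from decision $D$ and belong to its owner. A decision $D'\ne D$ is *s-reachable* from $D$ if a new parent of $D'$ would be d-connected to $\mathcal U_D$ given $Fa(D)$. We then say that $D$ *relies on* $D'$, and the relevance graph has an edge $D'\to D$. A *component* is a maximal strongly connected set in this graph. A *topological ordering* lists the components so that none relies on a later one.

It is convenient to restate this criterion. The *moral graph* of an ancestral set joins two nodes whenever they lie in the family of some member of the set. Define:

- $\mathcal A_D=An(\mathcal U_D\cup\{D\})$;
- $\mathcal H_D$, the nodes joined to $\mathcal U_D$ in the moral graph of $\mathcal A_D$ by a path, possibly of length zero, that avoids $Fa(D)$;
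- $\mathcal W_D=\{X\in\mathcal A_D: Fa(X)\cap\mathcal H_D\neq\emptyset\}$.

Two sets are d-separated by a third exactly when the third separates them in the moral graph of the ancestors of all three (Lauritzen et al., 1990). In that graph, a new parent of $D'$ has neighbors $Fa(D')$ if $D'\in\mathcal A_D$, and is isolated otherwise. Hence

$$D\text{ relies on }D'\iff D'\in\mathcal W_D. \tag{1}$$

The following is Algorithm 6.2 of Koller and Milch (2003).

**Algorithm 2.1.** Take a topological ordering $\mathcal C_1,\dots,\mathcal C_m$ and a behavior profile $\sigma^0$ that is *fully mixed*, meaning that every action has positive probability in every context. For $i=1,\dots,m$, fix all rules outside $\mathcal C_i$ as in $\sigma^{i-1}$ and find a behavior equilibrium of the remaining game. Substitute it into $\sigma^{i-1}$ to obtain $\sigma^i$. Output $\sigma^m$.

## 3. Divide and conquer without recall

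### 3.1. Factoring the expected utility

A *block* is a set $\mathcal B$ of one agent's decisions that induces a strongly connected subgraph of the relevance graph. Singletons count as blocks. A decision outside $\mathcal B$ is *idle* for $\mathcal B$ if no member of $\mathcal B$ relies on it. We first show that idle decisions can affect a block only through variables that all its members observe.

**Lemma 3.1.** *Let $\mathcal B$ be a block of agent $a$, and let $G=\bigcap_{D\in\mathcal B}Pa(D)$. For behavior profiles $\sigma$,*

$$\mathrm{EU}_a(\sigma)=c(\sigma)+\sum_{g\in dom(G)}w_g(\sigma)\,h_g(\sigma), \tag{2}$$

*where:*

1. *$c$ does not depend on the rules in $\mathcal B$;*
2. *$w_g\ge0$ depends only on idle decisions that are ancestors of every member of $\mathcal B$, and $w_g(\sigma)=0$ implies $P_\sigma(G=g)=0$;*
3. *$h_g$ depends on no idle decision, and depends on the rules in $\mathcal B$ only through contexts that extend $g$.*

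**Proof.** We use two facts about a decision $D$.

(i) If $X\in\mathcal W_D$, then $Fa(X)\subseteq\mathcal H_D\cup Fa(D)$. This holds because a family is a clique of the moral graph.

(ii) If $X\in\mathcal A_D\setminus\mathcal W_D$, then $X\in An(D)$. Otherwise $X$ would have a directed path to $\mathcal U_D$ avoiding $Fa(D)$, and so would lie in $\mathcal H_D$.

Put $\mathcal A=\bigcup_{D\in\mathcal B}\mathcal A_D$ and $\mathcal W=\mathcal B\cup\bigcup_{D\in\mathcal B}\mathcal W_D$. By (1), $\mathcal W$ contains no idle decision, and every decision in $\mathcal A\setminus\mathcal W$ is idle.

Let $X\in\mathcal A\setminus\mathcal W$. By (ii), $X\in An(D')$ for some $D'\in\mathcal B$. If $D\in\mathcal B$ relies on $D'$, then $D'\in\mathcal A_D$. Thus $X\in\mathcal A_D$, and (ii) gives $X\in An(D)$. By strong connectivity, $X$ is a proper ancestor of every member of $\mathcal B$.

Now suppose $V\in Fa(X)\cap Fa(Y)$ with $Y\in\mathcal W$. We claim that $V\in G$. For every $D\in\mathcal B$, we have $V\ne D$ by acyclicity, and $V\notin\mathcal H_D$ because $X\in\mathcal A_D\setminus\mathcal W_D$. Choose $D'\in\mathcal B$ with $Y\in\mathcal W_{D'}\cup\{D'\}$. By (i), $V\in\mathcal H_{D'}\cup Fa(D')$, so $V\in Pa(D')$. If $D\in\mathcal B$ relies on $D'$, then (i) applied to $D'\in\mathcal W_D$ gives $V\in Pa(D)$. Strong connectivity proves the claim.

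The distribution of $\mathcal A$ is the product of the CPDs and rules of its members. Once $G=g$ is fixed, the factors for $\mathcal A\setminus\mathcal W$ share no variable with those for $\mathcal W$. Let $w_g$ be the product of the first group, summed over its remaining variables. Let $h_g$ be the corresponding sum for the second group, weighted by the total of the utility variables in $\bigcup_{D\in\mathcal B}\mathcal U_D\subseteq\mathcal W$. Let $c$ be the expectation of $a$'s other utility variables, which do not descend from $\mathcal B$. This gives (2) with the stated dependencies. Finally, $P_\sigma(G=g)$ equals $w_g$ times the unweighted sum for the second group. □

### 3.2. Behavior equilibria

**Theorem 3.1.** *In any MAID, if Algorithm 2.1 finds a behavior equilibrium at each iteration, then its output is a Nash equilibrium.*

**Proof.** Fix an agent $a$ and an index $i$. Let $\mathcal S$ be her decisions in $\mathcal C_i$, and let $\tau$ be the rules chosen for them. We claim that $\tau$ is optimal against every assignment $\rho$ of rules outside $\mathcal S$ that differs from $\sigma^i$ only on later components.

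The theorem follows from this claim. Given a deviation by $a$, restore her rules from $\sigma^m$ on $\mathcal C_1$, then on $\mathcal C_2$, and so on. No step lowers her expected utility.

To prove the claim, split $\mathcal S$ into maximal blocks $\mathcal B_1,\dots,\mathcal B_k$ in topological order. Later blocks and later components are idle for each $\mathcal B_j$. Starting from $\sigma^i$, process the blocks in order. For each $g$ whose current weight $w_g$ in (2) is zero, replace the block's entries for $g$ by maximizers of $h_g$.

These changes occur only in contexts of probability zero. They therefore preserve the joint distribution, and $a$'s rules on $\mathcal S$ remain optimal against the rest of $\sigma^i$. By this optimality, the entries for any $g$ with $w_g>0$ already maximize $h_g$. Processing later blocks does not alter $h_g$. We thus obtain rules $\tau^*$ in which every block maximizes each of its functions $h_g$.

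Against $\rho$, start from arbitrary rules on $\mathcal S$ and substitute $\tau^*$ one block at a time, in order. By (2), no substitution lowers $\mathrm{EU}_a$. So $\tau^*$ is optimal against $\rho$.

Since $\sigma^i$ is fully mixed on later components, every outcome possible under $(\rho,\tau)$ is possible under $\sigma^i$. Hence $\tau$ and $\tau^*$ differ only in contexts of probability zero under $(\rho,\tau)$. They give the same expected utility against $\rho$, which proves the claim. □

**Corollary 3.1.** *If every component has at most two decisions, then Algorithm 2.1 can always be completed, and it returns a Nash equilibrium.*

**Proof.** If a component has one owner, its game is a maximization over a compact set. Otherwise it has two owners with one decision each. Their mixed strategies in that game are equivalent to decision rules, so Nash's theorem applies. □

### 3.3. Mixed equilibria with shared scopes

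A MAID has *shared scopes* if, for each utility node, every agent has a utility node with the same parents. The payoffs may differ. Two-agent zero-sum games written with pairs $U,-U$ are an example.

**Theorem 3.2.** *Suppose a MAID has shared scopes, and let $G_i$ be the variables observed at all decisions of $\mathcal C_i$. A mixed equilibrium can be obtained by solving, in topological order, one finite game on the decisions of $\mathcal C_i$ for each value of $G_i$. Each agent randomizes independently across these games.*

**Proof.** Giving all decisions to one agent $a$ leaves the relevance graph unchanged and makes each $\mathcal C_i$ a block. So each $\mathrm{EU}_a$ has an expansion (2) for $\mathcal C_i$, with terms $w_g^ah_g^a$. The function $h_g^a$ involves only earlier components and the entries of $\mathcal C_i$ for $g$.

We may assume that some $D\in\mathcal C_i$ has a utility descendant, since otherwise the component affects no payoff. A decision that is a proper ancestor of $D$ then relies on $D$, by the directed path from $D$ to a utility node. Thus $w_g^a$ involves only later components.

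In the game for $(i,g)$, each agent chooses her actions in $\mathcal C_i$ for all contexts extending $g$. Her payoff is the expectation of $h_g^a$ over the lotteries already chosen for earlier components. Choose any mixed equilibrium of this game.

Given a pure deviation by $a$, replace it by her lotteries one component at a time, in order. At step $i$, the quantities $w_g^a$ and $h_g^a$ are independent. The part of her payoff affected by the step is therefore $\sum_g\mathbb E[w_g^a]\,\mathbb E[h_g^a]$, and her lotteries maximize every term. So the deviation is not profitable. □

## 4. One forgotten bit

We now turn to the smallest case that these results leave open: one component of size three, without shared scopes.

### 4.1. The key game

In the *key game*, an agent called the keeper has two parentless binary decisions $K$ and $K'$. Her opponent has one parentless binary decision $O$. The keeper receives $[K=K'\ne O]$, and the opponent receives one minus this amount.

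**Definition 4.1.** A MAID is *almost acyclic* if:

- it contains the key game, whose two agents have no other decisions or utilities;
- $O$ has no children outside the key game; and
- every decision other than $K,K',O$ is a component by itself.

Thus $\{K,K',O\}$ is the only nontrivial component, and it relies on nothing else. All agents except the keeper have sufficient recall. We call the key *ideal* if $K=K'$ and their common value is a fair bit.

**Lemma 4.1.** *In every mixed equilibrium of an almost acyclic MAID, the key is ideal. If all agents' total utilities lie in $[0,1]$, then in every $\varepsilon$-equilibrium the agents outside the key game play a $9\varepsilon$-equilibrium of the game with an ideal key.*

**Proof.** An ideal key guarantees the keeper $1/2$, so she receives at least $1/2-\varepsilon$. The opponent can hold her to $P(K=K'=0)$ or to $P(K=K'=1)$. Both probabilities are therefore at least $1/2-2\varepsilon$, and the key is within total variation distance $4\varepsilon$ of ideal. Taking $\varepsilon=0$ proves the first statement. For the second, making the key ideal changes each payoff, before or after a deviation, by at most $4\varepsilon$. □

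**Example 4.1.** Alice chooses a bit $X$. Bob sees only $Z=X\oplus K$ and chooses a bit $Y$. Alice receives $[X\ne Y]$, and Bob receives $[Y\oplus Z=K']$.

Given $Y$ and $Z$, the only decision connected to Bob's utility is $K'$. The components are therefore $\{K,K',O\}$, $\{Y\}$ and $\{X\}$, in that order. The graph says that Bob's rule can be chosen without knowing Alice's. With an ideal key, however, Bob's utility is $[Y=X]$, and $Z$ tells him nothing about $X$. The two are playing matching pennies.

The example is consistent with the soundness of s-reachability, which concerns behavior profiles. A mixed strategy gives $K$ and $K'$ a common cause, and this opens a path between decisions of *other* agents.

### 4.2. Hardness with five decisions

We extend the example by giving $X$ and $Y$ private observations. A chance variable $E$ determines two chance variables $T$ and $T'$. Decision $X$ observes $T$, and decision $Y$ observes $T'$ and $Z$. The variable $Z$ has parents $E,X,K$ and equals $b\oplus K$, where $b$ is a bit drawn from a distribution that depends on $(E,X)$. The owner of $Y$ has the utility node $V=[Y\oplus Z=K']$.

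Here $\mathcal H_Y=\{V,K'\}$, so $Y$ relies only on $K'$, and the MAID is almost acyclic. With an ideal key, $Z$ is a fair bit independent of $(E,X,b)$, and $V=[Y=b]$.

**Theorem 4.1.** *The following hold for almost acyclic MAIDs with five binary decisions, four chance variables of unrestricted domain size, and utilities in $[0,1]$.*

1. *With three agents, it is NP-hard to find a mixed $1/700$-equilibrium, given as weighted lists of pure strategies.*
2. *With four agents, each of whom except the keeper has a single decision, it is PPAD-hard to find a mixed $\varepsilon$-equilibrium for $\varepsilon$ inversely polynomial in the size.*

**Proof.** (1) Give both $X$ and $Y$ to Alice, whose only utility node is $V$. Take a graph and orient its edges. Let $E=(T,T')$ be a uniformly random pair consisting of a vertex and an incident edge. Set $b=X$ if the vertex is the tail, and $b=1-X$ otherwise.

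A pure rule for $X$ defines a cut, containing some fraction $\gamma$ of the edges. The two endpoints of an edge give the same $b$ exactly when the edge is cut. With an ideal key, the best accompanying rule for $Y$ therefore earns $(1+\gamma)/2$.

Let $\gamma^*\ge1/2$ be the maximum cut fraction. By Lemma 4.1, some pure strategy in Alice's list has

$$\gamma\ge\gamma^*-18\varepsilon\ge(1-36\varepsilon)\gamma^*.$$

For $\varepsilon=1/700$, the ratio exceeds $16/17$. Approximating the maximum cut within any fixed ratio above $16/17$ is NP-hard (Håstad, 2001).

(2) In a polymatrix game, player $i$ receives a sum of payoffs $u_{ij}(x_i,x_j)$ over her neighbors $j$ in a graph. For some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-equilibrium is PPAD-hard for bipartite graphs of degree at most three, binary actions, and edge payoffs in $[0,1]$ (Rubinstein, 2018).

Take such a game with $m$ edges. Let $E=(T,T')=(i,j)$ be a uniformly random edge, with $i$ on the left side. Alice owns $X$ and receives $u_{ij}(X,Y)$. Bob owns $Y$ and receives $V$. Put

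$$\Delta_{ji}(x)=u_{ji}(1,x)-u_{ji}(0,x),\qquad P(b=1\mid i,j,X)=\frac{1+\Delta_{ji}(X)}2.$$

Let $p_i$ be the probability that Alice plays 1 in context $i$. Let $p_j$ be the average over $z$ of the probability that Bob plays 1 in context $(j,z)$. With an ideal key, Alice receives $1/m$ times the total payoff of the left side under $p$. Bob receives

$$\frac12+\frac1m\sum_{(i,j)}\Big(p_j-\frac12\Big)\,\mathbb E_{x\sim p_i}\Delta_{ji}(x).$$

So any polymatrix player's deviation can be copied by Alice or Bob, with its gain divided by $m$. By Lemma 4.1, an $\varepsilon_0/(9m)$-equilibrium of the MAID yields an $\varepsilon_0$-equilibrium $p$. □

Inference in these diagrams takes polynomial time, since they have a constant number of variables. The difficulty is entirely strategic.

## 5. Simulating an arbitrary MAID

So far the key has hidden one bit in each play. We now use the same key to hide an entire game. Call a MAID *flat* if all its decisions are parentless and binary.

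**Theorem 5.1.** *From any MAID $\mathcal M$, one can construct in polynomial time an almost acyclic MAID $\mathcal M^*$, containing the agents of $\mathcal M$ and additional agents, with the following properties.*

1. *Each original agent's pure strategies in $\mathcal M^*$ are mapped, in polynomial time, onto her pure strategies in $\mathcal M$.*
2. *The images of the mixed equilibria of $\mathcal M^*$ are exactly the mixed equilibria of $\mathcal M$.*
3. *The original agents' equilibrium payoffs in $\mathcal M^*$ are a fixed positive multiple of the corresponding payoffs in $\mathcal M$.*

*If $\mathcal M$ is flat with $n$ decisions, the size grows by a constant factor and the multiple is $8^{-n}$.*

The proof occupies the rest of this section.

### 5.1. The construction

We first reduce to the flat case. For each decision $D$ and each context, give the owner $\lceil\log_2|dom(D)|\rceil$ parentless binary decisions. Decode them to an action by a fixed surjection. Replace $D$ by a chain of deterministic chance nodes, one per context, starting from an arbitrary constant. Each node outputs its decoded action if its context is the actual value of $Pa(D)$, and otherwise copies its predecessor.

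The result has polynomial size. Its pure strategies map onto the old ones with the same payoffs, so its mixed equilibria map onto the old mixed equilibria.

Assume, then, that $\mathcal M$ is flat, with decisions $X_1,\dots,X_n$. Let $u_a(x)$ be agent $a$'s expected utility at $x\in\{0,1\}^n$.

We will place the decisions along a chain on which each observes a four-valued flag. The flag separates a decision from all earlier ones, which makes the relevance graph acyclic. But the flag is too small to carry the actions to the utility nodes. For each $t$ we therefore add a *courier*, who chooses a bit $L_t$ on the chain and a bit $R_t$ after it. The key lets us reward him for making these bits equal, without making $R_t$ rely on $L_t$. A *spy* forces his bit to be fair. The original agents are paid only if every courier's bit happens to match the action it is meant to carry.

The MAID $\mathcal M^*$ contains the key game and the following variables, for $t=1,\dots,n$. Flags $F_t$ take values in $\{\mathit{live},\mathit{dead},0,1\}$, and signs $J_t$ in $\{1,-1\}$. The other variables are bits. We start from constants $F_0=\mathit{live}$ and $J_0=1$.

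| Variable | Parents | Description |
|---|---|---|
| $D_t$ | $F_{t-1}$ | decision of the original owner of $X_t$ |
| $\tilde D_t$ | $D_t$ | $D_t$, flipped with probability $1/4$ |
| $L_t$ | $F_{t-1},\tilde D_t$ | decision of courier $t$ |
| $F_t$ | $F_{t-1},\tilde D_t,L_t$ | defined below |
| $Z_t$ | $L_t,K$ | $L_t\oplus K$ |
| $S_t$ | $F_{t-1},\tilde D_t,Z_t$ | decision of spy $t$ |
| $Z$ | $F_n,K$ | $F_n\oplus K$ if $F_n\in\{0,1\}$; otherwise a fresh fair bit |
| $R_t$ | $Z$ | decision of courier $t$ |
| $X_t$ | $R_t$ | $R_t$, flipped with probability $1/4$ |
| $J_t$ | $J_{t-1},R_t,X_t$ | $J_{t-1}(-1)^{R_t\oplus X_t}$ |

If $F_{t-1}\ne\mathit{live}$, then $F_t=F_{t-1}$. Otherwise a fair coin is tossed. On heads there is a *leak at $t$*, and $F_t=L_t$. On tails, $F_t$ is *live* if $L_t=\tilde D_t$ and *dead* otherwise.

The chance variables of $\mathcal M$ keep their parents and CPDs, with $X_t$ now a chance variable. The utilities are as follows.

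- Each original utility node $U$ gains parents $F_n,J_n$ and becomes $[F_n=\mathit{live}]\,J_n\,U$.
- Spy $t$ receives $[S_t\oplus Z_t=K']$.
- Courier $t$ has two utility nodes, $V_t=[R_t\oplus Z=K']$ and $V'_t=2[S_t\ne L_t]$.

The parents of the new utility nodes are the variables in their formulas.

The noise in $\tilde D_t$ ensures that a courier encounters both actions. Without it, he could deter a deviation by misbehaving in a context that is never reached. The second flip and the sign $J_n$ will cancel this noise exactly.

### 5.2. The relevance graph

**Lemma 5.1.** *$\mathcal M^*$ is almost acyclic.*

**Proof.** List the key component first, then all the $R_t$ and $S_t$, and then

$$L_n,\ D_n,\ L_{n-1},\ D_{n-1},\ \dots,\ L_1,\ D_1.$$

We show that each decision outside the key game relies only on earlier entries.

For $R_t$, we have $\mathcal U_{R_t}=\{V_t\}$. The only parent of $V_t$ outside $Fa(R_t)$ is $K'$, which has no parents and no other child in $\mathcal A_{R_t}$. Hence $\mathcal H_{R_t}=\{V_t,K'\}$, and $R_t$ relies only on $K'$. The same argument applies to $S_t$.

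For $D_t$, let $\mathcal Q=\{F_{s-1},D_s,\tilde D_s,L_s:s<t\}$. For $s<t$, the set $\mathcal A_{D_t}$ excludes $Z_s$, $S_s$, and the utility nodes of courier $s$ and spy $s$. So every family in $\mathcal A_{D_t}$ that meets $\mathcal Q$ lies within $\mathcal Q\cup\{F_{t-1}\}$. Since $D_t$ observes $F_{t-1}$, the set $\mathcal H_{D_t}$ is disjoint from $\mathcal Q\cup\{F_{t-1}\}$. By (1), $D_t$ relies on no decision in $\mathcal Q$.

For $L_t$, use $\mathcal Q'=\mathcal Q\cup\{D_t\}$. The same nodes are excluded from $\mathcal A_{L_t}$. Every family there that meets $\mathcal Q'$ lies within $\mathcal Q'\cup\{F_{t-1},\tilde D_t\}$, and $L_t$ observes the last two variables. So $L_t$ relies on no decision in $\mathcal Q'$. □

### 5.3. The equilibria

For a pure strategy of courier $t$, let $\ell_t(\alpha)$ be his action at $L_t$ in context $(\mathit{live},\alpha)$. Let $r_t(z)$ be his action at $R_t$ when $Z=z$. Call his mixed strategy *faithful* if

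$$\ell_t(0)=\ell_t(1)=r_t(0)=r_t(1)$$

with probability one, and the common value is a fair bit.

**Lemma 5.2.** *In every mixed equilibrium of $\mathcal M^*$, every courier is faithful.*

**Proof.** By Lemma 4.1 the key is ideal. It is independent of the other agents' pure strategies and of the chain variables $D_s,\tilde D_s,L_s,F_s$. Conditional on all of these, each of $Z_1,\dots,Z_n,Z$ is individually a fair bit. Spy $t$ therefore receives $[S_t=L_t]$ and learns nothing from $Z_t$. Note also that the context of $L_t$ is independent of the pure strategies of courier $t$ and spy $t$, since none of their decisions is its ancestor.

*Step 1: each $\ell_t(\alpha)$ is fair.* We use induction on $t$. If the assertion holds for earlier couriers, then $P(F_{t-1}=\mathit{live})=4^{-(t-1)}$. Because of the noise in $\tilde D_t$, both probabilities

$$p_\alpha=P(F_{t-1}=\mathit{live},\ \tilde D_t=\alpha)$$

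are positive. Suppose that $\ell_t(\alpha)$ takes a value $v$ with probability above $1/2$. Every best response of the spy then guesses $v$ in this context, for both values of $Z_t$.

Take a pure strategy in the courier's support with $\ell_t(\alpha)=v$, and flip that entry. This raises $\mathbb E V'_t$ by $2p_\alpha$. It lowers $\mathbb E V_t$ by at most $p_\alpha$, since play is unchanged when the context does not occur. This contradicts equilibrium.

*Step 2: the four entries agree.* Fix any pure strategy for courier $t$, with the other agents playing as in the equilibrium. There is at most one leak, so there are three cases.

- If there is no leak, $(R_t,Z)$ is independent of $K'$, and $V_t$ has conditional mean $1/2$.
- If there is a leak at $s\ne t$, then $V_t=[R_t=L_s]$. By Step 1, $L_s$ is fair in both live contexts, and $Z$ is independent of it. The conditional mean is again $1/2$.
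- A leak at $t$ with $\tilde D_t=\alpha$ has probability $p_\alpha/2$. In this case $V_t=[r_t(Z)=\ell_t(\alpha)]$, with $Z$ fair.

Adding these contributions gives

$$\mathbb E V_t=\frac12+\frac18\sum_{\alpha,z\in\{0,1\}}p_\alpha(-1)^{\ell_t(\alpha)\oplus r_t(z)}. \tag{3}$$

Since $p_0,p_1>0$, this is maximal exactly when the four entries agree.

Under a mixed strategy, $\mathbb E V'_t$ depends only on the courier's marginal distribution at $L_t$ in each context. By Step 1, replacing the four entries by one fresh fair bit preserves these marginals. By (3), it strictly raises $\mathbb E V_t$ unless the entries already agree with probability one. □

For a pure profile of the original agents, let $x_t$ be the action prescribed at $D_t$ in context *live*. This defines the strategy maps of Theorem 5.1.

**Lemma 5.3.** *If all couriers are faithful, then every pure profile of the original agents gives agent $a$ the expected utility $8^{-n}u_a(x)$.*

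**Proof.** Let $\lambda_t$ be courier $t$'s bit. These bits are independent, since they belong to different agents. Let $\nu_t$ and $\nu'_t$ indicate the flips at $\tilde D_t$ and $X_t$.

We have $F_n=\mathit{live}$ exactly when all $n$ coins show tails and $\lambda_t=x_t\oplus\nu_t$ for every $t$. This event has probability $4^{-n}$, whatever the values of $\nu$ and $\nu'$. When it occurs, $R_t=\lambda_t$, so $X_t=x_t\oplus\nu_t\oplus\nu'_t$. The expected utility is therefore

$$4^{-n}\,\mathbb E\Big[u_a(x\oplus\nu\oplus\nu')\prod_t(-1)^{\nu'_t}\Big].$$

For each $t$,

$$\mathbb E\big[(-1)^{\nu'_t}[\nu_t=\nu'_t]\big]=\tfrac9{16}-\tfrac1{16}=\tfrac12,\qquad \mathbb E\big[(-1)^{\nu'_t}[\nu_t\ne\nu'_t]\big]=\tfrac3{16}-\tfrac3{16}=0.$$

By independence across $t$, only the term $u_a(x)$ survives in the expectation, with coefficient $2^{-n}$. □

**Proof of Theorem 5.1.** For flat $\mathcal M$, the construction adds $O(n)$ tables of constant size and enlarges each utility table by a factor of eight. By Lemma 5.1, $\mathcal M^*$ is almost acyclic.

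In any mixed equilibrium of $\mathcal M^*$, the couriers are faithful. Lemma 5.3 then applies to the original agents' strategies and to all their deviations. So their images form an equilibrium of $\mathcal M$, with the stated payoffs.

Conversely, take a mixed equilibrium of $\mathcal M$. Let each original agent draw her bits from it and play $x_t$ at $D_t$ in every context. Make the key ideal and $O$ fair. Let each spy and each courier draw one fair bit and use it in all contexts of all his decisions.

The key game is in equilibrium, and the spies are indifferent. Every strategy of courier $t$ gives $\mathbb E V'_t=1$, and his chosen strategies maximize (3). The original agents play best responses by Lemma 5.3. This is an equilibrium of $\mathcal M^*$ with the required image. □

## 6. Exponential lower bounds

To obtain lower bounds that do not come from inference, we simulate games with a particularly simple graph. A *chain game* is a flat two-agent zero-sum MAID whose only chance variables are deterministic states $Q_0,\dots,Q_n$. Here $Q_0$ is constant, $Pa(Q_t)=\{Q_{t-1},X_t\}$, and the two utility nodes have the single parent $Q_n$.

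Suppose the state domains are bounded by a constant. Then $\mathcal M^*$ has $O(n)$ variables and tables of bounded size. Its moral graph, including information edges, also has bounded treewidth. To see this, use a path of bags in which bag $t$ contains the variables indexed by $t-1$ or $t$. Add to every bag $K,K',O,Z,F_n$ and the four utility nodes of the key game and the original agents.

**Theorem 6.1.** *There are a constant $\delta>0$ and a family of almost acyclic MAIDs, with bounded tables and bounded treewidth, in which a designated agent has the same payoff in all mixed equilibria. Deciding whether this payoff is positive is EXP-hard. No deterministic Turing machine decides it in time $O(2^{\delta N})$, where $N$ is the number of variables.*

**Proof.** Choose a language $\Lambda$ that is decidable in time $2^{O(|w|)}$, is EXP-hard, and is not decidable in time $O(2^{|w|})$. For example, take the disjoint union of a padded EXP-complete language and a language supplied by the time hierarchy theorem.

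Deterministic time $2^{O(|w|)}$ equals alternating linear space (Chandra et al., 1981). So a fixed one-tape alternating machine accepts $\Lambda$ using $m=O(|w|)$ cells. We may assume that each nonhalting configuration has two successors, possibly equal. Encode configurations as strings in $\Gamma^m$, where $|\Gamma|$ is a fixed power of two. Let $z_0$ be the initial configuration on input $w$.

Call $(z,z',z'')$ a *step* if either $z$ is existential and $z'=z''$ is one of its successors, or $z$ is universal and $z',z''$ are its two successors. The *good* configurations form the least set that contains the accepting configurations and contains $z$ whenever it contains $z',z''$ for some step. Thus $w\in\Lambda$ exactly when $z_0$ is good.

Alice chooses $(z,z',z'')\in(\Gamma^m)^3$, and Bob chooses $y\in\Gamma^m$. Bob pays Alice according to the first case that applies:

- $[y=z]$, if $z$ is an accepting configuration;
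- $[y=z]-[y=z']-[y=z'']$, if the triple is a step or $z'=z''=z_0$;
- zero otherwise.

The value is at most zero exactly when Bob has a distribution $f$ with

$$\begin{aligned}f(z)&=0&&\text{for accepting }z,\\ f(z)&\le f(z')+f(z'')&&\text{for each step},\\ f(z)&\le2f(z_0)&&\text{for every string }z.\end{aligned}$$

The first two conditions force $f$ to vanish on good configurations, by induction. If $z_0$ is good, the third then forces $f=0$, which is impossible. If $z_0$ is not good, the uniform distribution on configurations that are not good satisfies all three. Hence the value is positive exactly when $w\in\Lambda$.

Interleave the four strings position by position, and encode their symbols by bits. A constant number of states suffices to compute the payoff in one pass. Equality of strings and validity of configurations are finite-state tests. A successor is checked on windows of three positions. For comparisons with $z_0$, we build its symbol at each position into the transition tables for that position.

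We thus have a chain game with $O(|w|)$ decisions and bounded state domains. Apply Theorem 5.1. In polynomial time we obtain an almost acyclic MAID with $N\le C|w|$ variables, for a constant $C$. Alice's payoff in every mixed equilibrium is the same positive multiple of the value. This proves EXP-hardness. For $\delta<1/C$, an $O(2^{\delta N})$ algorithm would contradict the choice of $\Lambda$. □

For this family the bound is tight up to the constant in the exponent, since the chain game is solved by a linear program of size $2^{O(N)}$. The game tree also has size $2^{O(N)}$. The running time is therefore at least a fixed power of the size of the tree, although no component has more than three decisions.

The simulation also shows that the need for correlation spreads to agents who have sufficient recall.

**Proposition 6.1.** *For every $m\ge2$, there is an almost acyclic MAID with $O(m)$ variables, bounded tables and bounded treewidth, containing an agent with sufficient recall whose strategy in any mixed equilibrium cannot be written as a mixture of fewer than $2^{m-1}$ behavior strategies.*

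**Proof.** Alice chooses $z\in\{0,1\}^m$ and Bob chooses $y\in\{0,1\}^m$. Bob pays 1 if $y=z$ or $y$ has odd parity, and 0 otherwise. With the bits interleaved, this is a chain game with bounded state domains.

If Bob puts mass $\eta$ on odd strings, Alice can earn $\eta$ plus the largest probability of an even string. This is at least $\eta+(1-\eta)2^{-(m-1)}$. Bob's unique optimal strategy is therefore uniform on the even strings.

By Theorem 5.1, each of his equilibrium strategies in $\mathcal M^*$ maps to this distribution. A behavior strategy maps to a product distribution on the bits. A product distribution supported on even strings is a point mass, so at least $2^{m-1}$ are needed. □

## 7. Related work

The relevance graph and Algorithm 2.1 are due to Koller and Milch (2003), and the outer substitution argument in Theorem 3.1 follows theirs. Milch and Koller (2008) study sufficient recall. Hammond et al. (2021, 2023) develop subgames and equilibrium refinements, with existence results under sufficient recall. For one agent or team, Lauritzen and Nilsson (2001) treat limited memory, and Detwarasiti and Shachter (2005) optimize sets of decisions jointly. Splitting a problem by commonly observed variables is also the idea of the common information approach (Nayyar et al., 2013). Lemma 3.1 derives such a split from strong connectivity in the relevance graph.

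The closest work is that of Fox et al. (2023). They study mixed equilibria of MAIDs with imperfect recall, and represent mixing by an added correlation variable. Our key game is a variant of their forgetful matching pennies; Wichardt (2008) gives an earlier example of nonexistence of behavior equilibria. Fox et al. prove PPAD-hardness by embedding normal-form games, whose relevance graphs are complete, and classify the complexity of checking best responses. Koller and Megiddo (1992) and Tewolde et al. (2024) give lower bounds for game trees with imperfect recall. We know of no earlier lower bound for mixed equilibria of MAIDs that combines tractable inference with a single nontrivial component that is a fixed game.

Succinctly described zero-sum games are known to be EXP-complete (Feigenbaum et al., 1995). The chain game in Theorem 6.1 is a bounded-width version of that phenomenon, and uses the encoding of Horn rules by linear inequalities (cf. Dobkin et al., 1979). The new step is to place it in an almost acyclic diagram.

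Several ingredients are borrowed. The encryption is the one-time pad (Shannon, 1949). Enforcing randomness by a matching-pennies opponent is standard in equilibrium reductions (Daskalakis et al., 2009), and Rubinstein (2018) represents polymatrix players as types of two agents. Cancelling noise by further noise with signed weights is the principle of probabilistic error cancellation (Temme et al., 2017).

## 8. Discussion and future work

Recall plays two roles in the divide-and-conquer algorithm: it ensures that the subgames have behavior equilibria, and it is used to prove that these equilibria fit together. Theorem 3.1 shows that the second role is dispensable. The first is not. Once a single subgame requires one correlated bit, the rest of the diagram can conceal an arbitrary game. Drawing the correlation as an extra node exposes new reliance, but the sizes of the original components place no bound on its extent.

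Two limitations suggest further work. Our simulation concerns exact equilibria and shrinks payoffs exponentially, while Theorem 4.1 handles approximation using large chance domains. We have not determined the complexity of approximate equilibria in almost acyclic MAIDs with bounded tables and tractable inference. The simulation also adds two agents for each bit. It would be interesting to know whether a constant number of additional agents suffices.
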